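# Estimating the Optimum of a Risk-Averse Investor with Proportionally Many Assets and No Parametric Model

Claude

*Autonomous unpublished manuscript*

When the number of assets $p$ is proportional to the sample size $n$, an optimized portfolio overstates what can be earned. Existing corrections need a quadratic criterion or a special model for the data. We show that neither is necessary. Suppose that returns are iid over time, standardized portfolio returns have bounded moments of order $2+\epsilon$, the maximal Sharpe ratio is bounded, a nondegeneracy condition holds, and $p/n\to y<1$. The covariance matrix may be any positive definite matrix. Then one statistic consistently estimates the maximal expected utility for every concave utility of at most quadratic growth, under strictly feasible bounds on the variance and on a convex risk measure such as expected shortfall. For a fully invested investor with a Lipschitz utility and $0<y<1$, consistent estimation is possible if and only if the utility is concave. For nonconstant concave utilities it fails when $p\ge n+2$. Convergence can be extremely slow: for a semivariance criterion, no estimator guarantees an error as small as the reciprocal of any iterated logarithm of $n$.

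KEY WORDS: overprediction, expected utility, expected shortfall, stochastic dominance, large random matrix.

## 1. INTRODUCTION

Bai, Liu, and Wong (2009) showed that the sample version of the Markowitz (1952) problem overpredicts the optimal return by the factor $(1-y)^{-1/2}$, and they removed this factor by a bootstrap. Their theorem measures risk by the variance and takes returns to be a linear transformation of iid components. Their concluding discussion aims further, at returns with an arbitrary distribution.

Once the distribution is arbitrary, the variance no longer describes risk. Investors then turn to expected utility, semivariance (Markowitz 1959), absolute deviation (Konno and Yamazaki 1991), or expected shortfall (Rockafellar and Uryasev 2000). These criteria suffer badly from estimation error (Simaan 1997; Ciliberti, Kondor, and Mézard 2007). Their optima depend on an entire $p$-dimensional distribution, from which only about $p$ observations are available. It is therefore unclear whether any correction exists.

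Earlier work falls into three groups. The first treats quadratic criteria. It includes elliptical returns (El Karoui 2010), the efficient frontier (Bodnar et al. 2024), and results for $p>n$ (Hong, Li, and Pan 2026; Lu 2026). Closest to us, Kong and Valiant (2018) estimate the smallest squared prediction error under moment and condition number bounds, from too few observations to find a good predictor.

The second group allows nonquadratic criteria but relies on Gaussian-type covariates and a single-index model. Examples are the logistic results of Kong and Valiant (2018), Bellec (2022), and Chen, Liu, and Mukherjee (2024). The third group debiases general smooth functionals but needs $p/n\to0$ (Koltchinskii 2022; Chang and Kuchibhotla 2026). Leave-one-out methods (Rad and Maleki 2020) have a different target, the performance of the fitted rule. To our knowledge, no earlier result covers general concave criteria and general distributions when $p/n\to y>0$.

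We prove that the undominated return distributions of a large market can be learned, although the portfolios that produce them cannot. From the data we construct a finite list of distributions. Each is nearly attainable, and every attainable distribution of bounded variance is nearly a mean-preserving spread of one of them. A risk-averse investor finds the optimum by searching the list. We also prove that concavity and the boundary $y=1$ are essential, and that no useful general rate of convergence exists.

## 2. THEORY

Results quoted from the literature are labeled propositions. All proofs are in the Appendix. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $W_2$ for the quadratic Wasserstein distance. Also, $t_-=\max(-t,0)$, $Z$ is standard normal, and $C$ denotes constants that do not depend on $n$.

### 2.1. Optimal Solution

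We observe iid copies $r_1,\dots,r_n$ of a return vector $r\in\mathbb R^p$ with mean $\mu$ and positive definite covariance $\Sigma$. The law of $r$, called the market, depends on $n$. Fix a nonempty closed interval $J$ and let $\mathcal C=\{c:c^T\mathbf 1\in J\}$. Let $\nu_c$ be the law of $c^Tr$, and write $\nu(u)=\int u\,d\nu$.

Let $\mathcal U$ be the set of concave functions $u$ on $\mathbb R$ with $|u'(t)|\le1+|t|$ almost everywhere. A *risk measure* is a $W_2$-continuous functional $\varrho$ of the return distribution that is convex in the return and does not decrease under a mean-preserving spread (Rothschild and Stiglitz 1970). The investor's optimum is

$$R(u)=\max\{\nu_c(u):\ c\in\mathcal C,\ c^T\Sigma c\le\sigma_0^2,\ \varrho(\nu_c)\le\varrho_0\}.\tag{2.1}$$

The bound on $\varrho$ may be omitted. The choice $u(t)=t$ and $J=(-\infty,1]$ then gives the problem of Bai, Liu, and Wong (2009).

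Put $z=\Sigma^{-1/2}(r-\mu)$. We use the following conditions.

**(A)** For fixed $\epsilon\in(0,1]$ and $M$, we have $\mu^T\Sigma^{-1}\mu\le M$ and $E|v^Tz|^{2+\epsilon}\le M$ for all unit vectors $v$.

**(B)** We have $\limsup p/n<1$. For every $\delta>0$ there is $\eta>0$ such that, for large $n$,
$$P(z^TGz\le\eta n)\le\delta\quad\text{whenever }0\preceq G\preceq I\text{ and }\operatorname{tr}G\ge\delta n.$$

**(B′)** We have $\limsup p/n<\infty$, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

**(C)** Some $c^0\in\mathcal C$ satisfies the risk bounds in (2.1) with a slack bounded away from zero.

REMARK 2.1. Conditions (B) and (B′) are alternatives. The inequality in (B) holds for independent components with bounded fourth moments, because then $z^TGz=\operatorname{tr}G+O_P(\sqrt n)$. It also holds under any dependence between assets if $\sup_{n,v}P(|v^Tz|\le t)\to0$ as $t\to0$. Indeed, diagonalizing $G$ and using Markov's inequality gives
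$$P(z^TGz\le t^2\operatorname{tr}G/2)\le2\sup_vP(|v^Tz|\le t).$$
Condition (A) bounds the Sharpe ratio, whereas Bai, Liu, and Wong let it grow like $\sqrt n$.

### 2.2. Large-Dimensional Random Matrix Theory

We use symmetrization, contraction, bounded differences, and Gaussian concentration in their standard forms (Boucheron, Lugosi, and Massart 2013), together with the following facts.

PROPOSITION 2.1.

(a) (von Bahr and Esseen 1965) *For independent centered real variables and $1\le s\le2$, $E|\sum Y_i|^s\le2\sum E|Y_i|^s$.*

(b) (Tropp 2012) *For independent positive semidefinite $p\times p$ matrices with $\|Y_i\|\le b$ and $\|\sum EY_i\|\le b$, we have $P(\|\sum Y_i\|\ge tb)\le p(e/t)^t$ for $t\ge e$.*

(c) *If $t$ is a coordinate of a uniform unit vector in $\mathbb R^d$, the even moments of $\sqrt d\,t$ are at most those of $Z$. In particular, $Ee^{dt^2/4}\le\sqrt2$.*

The first lemma removes the need for a condition number bound. Bounds of this type for all $y<1$ are due to Yaskov (2016). We prove the version we need, using the small-ball method of Koltchinskii and Mendelson (2015).

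LEMMA 2.1. *Assume (A) and (B). Let $N=\lfloor(n-p)/3\rfloor$ and $S=n^{-1}\sum_{i\le n-N}r_ir_i^T$. For some $\kappa>0$, $P(S\succeq\kappa\Sigma)\to1$.*

The second lemma is our main tool. Let $x\in\mathbb R^p$ have law $Q$, where $p\le Cm$ and $E|v^Tx|^{2+\epsilon}\le C$ for all unit $v$. Write $Q[\cdot]$ for integration over $x$ with everything else fixed. Call a function of $x$ *regular* if it is bounded by $C$ and vanishes when $|x|^2>Cm$.

LEMMA 2.2. *Let $f$ and $\psi$ be regular, with $\psi$ real, and let $B$ be a real matrix with $\|B\|\le C$. For iid $x_1,\dots,x_m\sim Q$, put*
$$\zeta=\frac1m\sum_{i=1}^m B\big(\psi(x_i)x_i-Q[\psi x]\big),\qquad e(x)=\exp\Big(ix^T\zeta+\frac{x^TB\,Q[\psi^2xx^T]\,B^Tx}{2m}\Big).$$
*There is $\alpha>0$ such that each of*
$$|Q[f(e-1)]|,\qquad\big|Q[f(e-1-ix^T\zeta)x]\big|,\qquad m^{-1/2}\big\|Q[f(e-1)xx^T]\big\|_F$$
*has second moment $O(m^{-\alpha})$, uniformly in $Q,f,\psi$, and $B$.*

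The sampling error $\zeta$ can have length of order one. The middle estimate says that, after an exponential correction, it nevertheless acts linearly on a nonlinear gradient, up to an error that vanishes in Euclidean norm.

## 3. ESTIMATION

### 3.1. Plug-In Estimator

Replacing the market by the empirical distribution can fail more severely for other risk measures than for the variance. Suppose that $r$ has a symmetric density and $y>1/2$. With probability tending to one, some portfolio gains in every sampled period (Wendel 1962), although every true expected return is zero. Without a variance or budget bound, the sample mean–shortfall problem is then unbounded. We therefore do not solve the sample problem. We imitate an algorithm that solves the population problem.

### 3.2. Corrected Estimation

Under (B), take $S$ and $N$ from Lemma 2.1. Under (B′), take $S=I$ and $N=n$. Transform the last $N$ observations to $x=S^{-1/2}r$, and let $Q$ be their law given $S$. A portfolio becomes $w=S^{1/2}c$. The budget constraint becomes $a^Tw\in J'$ for a known unit vector $a$ and a known interval $J'$. Put $\Pi=I-aa^T$ and $\chi_L(x)=1\{|x|^2\le LN\}$.

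For an integer $j\ge1$, let $\mathcal Q_j$ consist of the triples $(Q,a,J')$ with
$$p\le jN,\qquad\sup_{|v|=1}Q[|v^Tx|^{2+1/j}]\le j,\qquad\operatorname{dist}(0,J')\le j.$$
These classes increase with $j$.

A *scheme* is a finite list $(q,L,\phi_0,\dots,\phi_{K-1})$. Here $q$ is rational, $L$ is a positive integer, and each $\phi_k(t)=\sum_\omega\gamma_{k\omega}e^{i\omega t}$ is a real trigonometric polynomial with rational frequencies and complex rational coefficients. There are countably many schemes. Let $w_0=sa$, where $s$ is the point of $J'$ nearest to $q$, and let
$$w_{k+1}=w_k+\Pi\,Q[\chi_L\,\phi_k(w_k^Tx)\,x].\tag{3.1}$$
The *output* $w_K$ satisfies the budget constraint.

LEMMA 3.1. *For every $j$ and $\delta>0$ there is a finite set of schemes with the following property. If $(Q,a,J')\in\mathcal Q_j$, $|w^*|\le j$, and $a^Tw^*\in J'$, then one of these schemes has an output $w$ with*
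$$Q[u(w^Tx)]\ge Q[u(w^{*T}x)]-\delta\quad\text{for all }u\in\mathcal U.$$

The proof is a potential argument of the kind used by Frieze and Kannan (1999) and, for many convex losses at once, by Gopalan et al. (2022).

We now run (3.1) on the data. Fix $j$ and a scheme. Form $4K+1$ disjoint groups of $m=\lfloor N/(4K+1)\rfloor$ observations. Denote their sample averages by $Q_{k,1},\dots,Q_{k,4}$ for $k<K$, and $Q_{K,1}$. Start from $\hat w_0=w_0$, $\hat V_0=0$, and $M_0=0$.

At step $k$, let $\hat\sigma_k^2(x)$ be $x^T\hat V_kx/m$ clipped to $[0,M_k|x|^2/m]$. Define
$$\hat e_{k\omega}(x)=\exp\big(i\omega\hat w_k^Tx+\tfrac12\omega^2\hat\sigma_k^2(x)\big),$$
$$\psi_k=\chi_L\sum_\omega\gamma_{k\omega}\hat e_{k\omega},\qquad\dot\psi_k=\chi_L\sum_\omega i\omega\gamma_{k\omega}\hat e_{k\omega}.$$
The last two functions are real. With $\hat T_{k,l}=I+\Pi\,Q_{k,l}[\dot\psi_kxx^T]$ for $l=2,3$, update by
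$$\begin{aligned}\hat w_{k+1}&=\hat w_k+\Pi\,Q_{k,1}[\psi_kx],\\ \hat V_{k+1}&=\hat T_{k,2}\hat V_k\hat T_{k,3}^T+\Pi\,Q_{k,4}[\psi_k^2xx^T]\,\Pi,\\ M_{k+1}&=(1+j\sup|\phi_k'|)^2M_k+j\Big(\sum_\omega|\gamma_{k\omega}|e^{\omega^2M_kLN/(2m)}\Big)^2.\end{aligned}\tag{3.2}$$
Each $M_k$ stays bounded as $N\to\infty$, so $\psi_k$ and $\dot\psi_k$ are regular.

In general $\hat w_k$ is far from $w_k$. On a fresh observation, however, its error behaves like normal noise of variance $\hat\sigma_k^2(x)$, and the exponential factor cancels that noise. The factor comes from measurement-error theory (Stefanski 1989). The recursion for $\hat V_k$ plays the role of state evolution (Bayati and Montanari 2011), but needs no Gaussian design.

LEMMA 3.2. *Fix $j$, a scheme, and $\delta>0$. There is a data-based law $\hat\nu$ whose $W_2$ distance from the law of $w_K^Tx$ is at most $\delta$ with probability tending to one, uniformly over $\mathcal Q_j$.*

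Enumerate the schemes. Choose $N_1<N_2<\cdots$ so that, for $N\ge N_j$, the laws of the first $j$ schemes are all estimated within $1/j$ with probability at least $1-1/j$, uniformly over $\mathcal Q_j$. For $N_j\le N<N_{j+1}$, let $\hat{\mathcal L}$ be the list of these $j$ estimates. Define it arbitrarily if $N<N_1$ or $S$ is singular. The list does not depend on $u$, on $\varrho$, or on the constants in the conditions.

THEOREM 3.1. *Assume (A), (C), and either (B) or (B′). Then the following hold in probability.*

(a) *Every listed distribution is asymptotically attainable:*
$$\max_{\nu\in\hat{\mathcal L}}\ \inf_{c\in\mathcal C}W_2(\nu,\nu_c)\to0.$$

(b) *For each fixed $\sigma$, every attainable distribution of variance at most $\sigma^2$ is asymptotically dominated by a listed one:*
$$\sup_{c\in\mathcal C,\ c^T\Sigma c\le\sigma^2}\ \min_{\nu\in\hat{\mathcal L}}\ \sup_{u\in\mathcal U}\{\nu_c(u)-\nu(u)\}\to0.$$

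The corrected estimate of the optimum is
$$\hat R(u)=\max\{\nu(u):\ \nu\in\hat{\mathcal L},\ \operatorname{Var}(\nu)\le\sigma_0^2,\ \varrho(\nu)\le\varrho_0\},\tag{3.3}$$
with $\hat R(u)=0$ if the set is empty.

THEOREM 3.2. *Under the conditions of Theorem 3.1,*
$$\sup_{u\in\mathcal U}|\hat R(u)-R(u)|\to0\quad\text{in probability}.$$
*Suppose also that $u\in\mathcal U$ is fixed and strictly concave, $c^*$ solves (2.1), and $\hat\nu$ solves (3.3). Then $W_2(\hat\nu,\nu_{c^*})\to0$ in probability.*

### 3.3. Limits of Any Correction

In this subsection the bound on $\varrho$ is omitted and $\sigma_0>0$ is fixed.

THEOREM 3.3. *Let $J=\{1\}$ and let $u$ be Lipschitz.*

(a) *Let $p/n\to y\in(0,1)$. An estimator of $R(u)$ that is consistent for all sequences of markets satisfying (A), (B), and (C) exists if and only if $u$ is concave.*

(b) *Let $u$ be concave and nonconstant, and let $p\ge n+2$. No estimator of $R(u)$ is consistent for all sequences of normal markets satisfying (A) and (C).*

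(c) *Let $u$ be concave and nonconstant, and let $p/n\to y\in(0,1)$. There is $\delta>0$ such that every allocation rule $\hat c\in\mathcal C$ fails along some sequence of normal markets satisfying (A), (B), and (C). That is, with probability tending to one, $\hat c^T\Sigma\hat c>\sigma_0^2+\delta$ or $\nu_{\hat c}(u)<R(u)-\delta$.*

Part (a) uses the hidden-direction construction of Diakonikolas, Kane, and Stewart (2017). An investor who is not risk averse can benefit from an independent fair gamble, and the sample cannot reveal which gambles the market offers. Parts (b) and (c) are of a familiar type; compare Verzelen and Gassiat (2018).

Write $\log_k$ for the $k$-fold iterated logarithm.

THEOREM 3.4. *Let $J=\mathbb R$, $u(t)=t-t_-^2$, and $p/n\to y\in(0,1)$. For every $k\ge1$ and every estimator $\tilde R$, there is a sequence of markets satisfying (A), (B), (B′), and (C) along which*
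$$P\big(|\tilde R-R(u)|\ge1/\log_kn\big)\ge1/3\quad\text{for all large }n.$$

Since $u/2\in\mathcal U$, this optimum is consistently estimable by Theorem 3.2. The proof of Theorem 3.4 alternates moment matching (Lepski, Nemirovski, and Spokoiny 1999) with second moment bounds for weak factors (see Perry et al. 2018).

## 4. ILLUSTRATION

With $u(t)=t$, Theorem 3.2 estimates points of the efficient frontier for each of the following risk measures of a return $X$:

- expected shortfall, $\min_s\{s+\alpha^{-1}E(X+s)_-\}$ with $0<\alpha<1$;
- absolute deviation, $E|X-EX|$;
- semivariance, $E(X-EX)_-^2$.

The variance bound has no effect when $\sigma_0^2$ exceeds the variance of an optimal portfolio. The result covers $1/2<y<1$, where the sample can display the spurious arbitrage described in Section 3.1.

The theorem also applies outside finance. Let $r$ be a feature vector multiplied by a label $\pm1$, let $J=\mathbb R$, and let $-u$ be the logistic or hinge loss. Then $-R(u)$ is the smallest risk of a linear classifier whose margin has variance at most $\sigma_0^2$. Under the conditions of Theorem 3.1 it is estimable with no model for the labels.

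## 5. CONCLUSION

The possibility of correcting overprediction does not rest on the quadratic form of Markowitz's problem or on the Marčenko–Pastur law. Under weak conditions on iid returns, it rests on risk aversion.

Our estimator is not a practical procedure, because the constants in (3.2) grow like a tower of exponentials. Theorem 3.4 shows that every estimator is extremely slow at this level of generality. Practical corrections for downside risk must therefore assume more about the market. Finding the weakest assumptions that give polynomial rates, and allowing serial dependence, remain open problems.

## APPENDIX

*Proof of Lemma 2.1.* In this proof let $x_i=\Sigma^{-1/2}r_i$, which differs from $z_i$ by a vector of length at most $\sqrt M$. Put $n_1=n-2N$. Take $\delta>0$ with $\limsup p/n_1<1-2\delta$, take $\eta$ from (B), and set $\lambda=\delta\eta/2$. Define
$$A_k=\sum_{i\le k}x_ix_i^T,\qquad G_k=(I+A_k/(\lambda n))^{-1}.$$
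Changing one observation changes $\operatorname{tr}G_k$ by at most one, so $\operatorname{tr}G_k=E\operatorname{tr}G_k+O_P(\sqrt n)$. By the Sherman–Morrison formula,
$$p\ge E\operatorname{tr}(I-G_{n_1})=n_1E\frac{q}{1+q},\qquad q=\frac{x_{n_1}^TG_{n_1-1}x_{n_1}}{\lambda n}.$$
Suppose that $E\operatorname{tr}G_{n_1}\ge2\delta n$ along a subsequence. Then (B) gives $q\ge\eta/(2\lambda)=1/\delta$ with probability at least $1-\delta-o(1)$. Hence $p/n_1\ge(1-\delta)^2-o(1)$, a contradiction. Thus $\operatorname{tr}G_{n_1}\le3\delta n$ with probability tending to one. Condition on the first $n_1$ observations, on this event.

It remains to treat the set $\mathcal T$ of unit vectors with $v^TA_{n_1}v\le\lambda n$. These satisfy $v^TG_{n_1}^{-1}v\le2$. Let $h(t)=\min(|t|,1)$. By (A) and the Paley–Zygmund inequality, $Eh(v^Tx)\ge\kappa_0>0$, where $\kappa_0$ does not depend on $\delta$. For the next $N$ observations, symmetrization and contraction give
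$$E\sup_{v\in\mathcal T}\Big\{Eh(v^Tx)-\frac1N\sum_ih(v^Tx_i)\Big\}\le2\sqrt{\frac{2(1+M)\operatorname{tr}G_{n_1}}N}\le C\sqrt\delta.$$
Choose $\delta$ so that this is below $\kappa_0/4$. By bounded differences, with probability tending to one, $\sum_i(v^Tx_i)^2\ge N\kappa_0^2/4$ on all of $\mathcal T$. Therefore $A_{n-N}\succeq\min(\lambda n,N\kappa_0^2/4)I$. □

Call a random variable *negligible* if, for some $\alpha>0$, its modulus exceeds $m^{-\alpha}$ with probability $O(m^{-\alpha})$, uniformly over the class in question. This property is preserved by finite sums, by multiplication by powers of $\log m$, and by multiplication by variables of bounded absolute mean. For bounded variables it is also preserved by conditional expectation.

*Proof of Lemma 2.2.* Write $\zeta=m^{-1}\sum\xi_l$, $D=\operatorname{Cov}(\xi_1)$, and $k(x,x')=x^TDx'/m$. All points below lie in the ball $|x|^2\le Cm$, where $k$ is bounded. Following McLeish (1974), compare $e$ with
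$$F(x)=\prod_{l=1}^m(1+it_l),\qquad t_l=x^T\xi_l/m.$$
Independence gives $EF(x)=1$ and
$$E\,F(x)\overline{F(x')}=(1+k(x,x')/m)^m.\tag{A.1}$$

Fix $x$. Since $E|t_l|^{2+\epsilon}\le Cm^{-1-\epsilon/2}$, the sum $\sum|t_l|^{2+\epsilon}$ is negligible. So is $\sum t_l^2-k(x,x)$, by Proposition 2.1(a). Expanding $\log(1+it_l)$ shows that $F-e_0$ is negligible, where $e_0=\exp(ix^T\zeta+k(x,x)/2)$.

By (A.1), $E|F|^2\le|e_0|^2$, and $|e_0|$ is nonrandom. The event $|F-e_0|\le m^{-\alpha}$ already contributes $|e_0|^2-O(m^{-\alpha})$ to $E|F|^2$. Its complement therefore contributes $O(m^{-\alpha})$, and so $E|F-e_0|^2=O(m^{-\alpha})$. Moreover,
$$|e-e_0|\le C\min\{1,(x^TB\,Q[\psi x])^2/m\},$$
and $Q[\psi x]$ is a bounded vector. Consequently $E\,Q[|f(e-F)|^2]=O(m^{-\alpha})$.

The maps $h\mapsto Q[h]$, $Q[hx]$, and $m^{-1/2}Q[hxx^T]$ are bounded on the functions in $L^2(Q)$ supported in the ball. For the third map this follows from
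$$\|Q[hxx^T]\|_F^2\le E\big[|h(x)|^2(x^Tx')^2\big]\le Cm\,Q[|h|^2],$$
with $x'$ an independent copy of $x$. We may thus replace $e$ by $F$.

The homogeneous terms of $F$ in $t_1,\dots,t_m$ are orthogonal. By (A.1), the covariance kernel of $F-1$ is $O(|k|)$. That of $F-1-ix^T\zeta$ is $(1+k/m)^m-1-k=O(k^2)$. The three second moments are therefore at most
$$CE|k|,\qquad CE\big[|x^Tx'|k^2\big],\qquad Cm^{-1}E\big[(x^Tx')^2|k|\big],$$
with expectations restricted to the ball. There, $Y=(|x^Tx'|+|x^TDx'|)/\sqrt m$ satisfies $Y\le C\sqrt m$ and $EY^{2+\epsilon}\le C$. The first bound is $O(m^{-1/2})$. The other two are at most $Cm^{-1/2}EY^3\le Cm^{-\epsilon/2}$. □

*Proof of Lemma 3.1.* On bounded sets, $w\mapsto Q[u(w^Tx)]$ is Lipschitz, uniformly over $\mathcal U$ and $\mathcal Q_j$. Choose $q$ in a fixed finite grid within $\delta'$ of $a^Tw^*$, and replace $w^*$ by $w_0+\Pi w^*$. Replace each $u$ by its moving average over $[t-\delta',t+\delta']$. For small $\delta'\le1$ these changes cost at most $\delta/2$ in total. The new functions are concave and satisfy $|u'|\le2+|t|$. Their derivatives are equicontinuous on compact sets.

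For a large integer $A$, extend $u'$ from $[-A,A]$ to a function of period $2\pi A$ by linear interpolation. By the Arzelà–Ascoli and Weierstrass theorems, a finite set $\Phi$ of rational trigonometric polynomials approximates all these extensions uniformly within any given $\delta''\le1$. For the matching $\phi\in\Phi$,
$$|\chi_L\phi(t)-u'(t)|\le\delta''+(5+2|t|)1\{|t|>A\}+(3+A)(1-\chi_L).$$
We have $Q[1-\chi_L]\le j^2/L$. Using the moment bound, choose $A$, $\delta''$, and $L$ so that
$$\big|Q[\chi_L\phi(w^Tx)x]-Q[u'(w^Tx)x]\big|\le\delta/(4j)\quad\text{whenever }|w-w^*|\le j.$$

Initially $|w_0-w^*|\le j$. Suppose that $|w_k-w^*|\le j$ and that some smoothed $u$ has $Q[u(w_k^Tx)]<Q[u(w^{*T}x)]-\delta/2$. Put $g=\Pi Q[\chi_L\phi(w_k^Tx)x]$, so that $|g|\le C$. Concavity and $a^T(w^*-w_k)=0$ give $g^T(w^*-w_k)\ge\delta/4$. Take $\phi_k=\gamma\phi$, with a fixed rational $\gamma\in(0,\delta/(4C^2)]$. Then
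$$|w_{k+1}-w^*|^2\le|w_k-w^*|^2-\gamma\delta/4.$$
After at most $4j^2/(\gamma\delta)$ steps no such $u$ remains. Only finitely many schemes can arise in this way. □

*Proof of Lemma 3.2.* Define the nonrandom bounded matrices
$$H_k=Q[\chi_L\phi_k'(w_k^Tx)xx^T],\qquad T_k=I+\Pi H_k.$$
Let $\zeta_k=\Pi(Q_{k,1}-Q)[\psi_kx]$. Starting from zero, put
$$\Delta_{k+1}=T_k\Delta_k+\zeta_k,\qquad V_{k+1}=T_kV_kT_k^T+\Pi Q[\psi_k^2xx^T]\Pi.$$
Then $0\preceq V_k\preceq M_kI$. We prove two claims by induction on $k$.

(i) $|\hat w_k-w_k-\Delta_k|$ is negligible.

(ii) For nonrandom $B$ of bounded norm and a fresh $x\sim Q$, the variable $x^TB(\hat V_k-V_k)B^Tx/m$ is negligible.

Both are trivial for $k=0$. Assume them for $k$. Below, $\approx$ denotes a negligible difference, measured by $|\cdot|$ for vectors and by $m^{-1/2}\|\cdot\|_F$ for matrices.

*Step 1: removing the noise.* Fix $\omega$ and $L'$, and let $B_l=T_{k-1}\cdots T_{l+1}$ for $l<k$. Let $e_l$ be the function of Lemma 2.2 built from the group $(l,1)$, with $\psi=\psi_l$ and $B=\omega B_l\Pi$. Put $f_0=\chi_{L'}e^{i\omega w_k^Tx}$ and $f_{l+1}=f_le_l$. Since $\Delta_k=\sum_{l<k}B_l\zeta_l$,
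$$f_k=\chi_{L'}\exp\big(i\omega(w_k+\Delta_k)^Tx+\omega^2x^TV_kx/(2m)\big).$$
Clipping only reduces the error in the variance. Hence (i), (ii), and boundedness show that $f_k-\chi_{L'}\hat e_{k\omega}$ has negligible $L^2(Q)$ norm.

The functions $f_l$ and $\psi_l$ are regular and depend only on the steps before $l$. Conditionally on those steps, Lemma 2.2 gives
$$Q[f_{l+1}]\approx Q[f_l],\qquad Q[f_{l+1}xx^T]\approx Q[f_lxx^T],$$
$$Q[f_{l+1}x]\approx Q[f_lx]+i\omega Q[f_lxx^T]B_l\zeta_l.$$
The vector $\zeta_l$ has conditional mean zero and conditional covariance at most $CI/m$. We may therefore replace $Q[f_lxx^T]$ by $Q[f_0xx^T]$ in the last term. Summing over $l$, and using the three bounded maps from the proof of Lemma 2.2, we obtain
$$\begin{aligned}Q[\chi_{L'}\hat e_{k\omega}]&\approx Q[f_0],\\ Q[\chi_{L'}\hat e_{k\omega}x]&\approx Q[f_0x]+i\omega Q[f_0xx^T]\Delta_k,\\ Q[\chi_{L'}\hat e_{k\omega}xx^T]&\approx Q[f_0xx^T].\end{aligned}\tag{A.2}$$

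*Step 2: claim (i).* Take $L'=L$ and combine the frequencies of $\phi_k$. This yields
$$Q[\psi_kx]\approx Q[\chi_L\phi_k(w_k^Tx)x]+H_k\Delta_k,\qquad Q[\dot\psi_kxx^T]\approx H_k.$$
Hence
$$\hat w_{k+1}=\hat w_k+\Pi Q[\psi_kx]+\zeta_k\approx w_{k+1}+T_k\Delta_k+\zeta_k,$$
which is (i) for $k+1$.

*Step 3: claim (ii).* By Proposition 2.1(b), the norms of $\hat T_{k,l}$ and $\hat V_k$ are at most a power of $\log m$, except with probability $O(1/m)$. For regular $h$ and fixed vectors $b,b'$, Proposition 2.1(a) gives
$$E\big|b^T(Q_{k,l}-Q)[hxx^T]b'\big|\le Cm^{-\alpha}|b||b'|.\tag{A.3}$$
Put $b=B^Tx/\sqrt m$ and $\bar T=I+\Pi Q[\dot\psi_kxx^T]$. Then
$$b^T\hat T_{k,2}\hat V_k\hat T_{k,3}^Tb\approx b^T\bar T\hat V_k\bar T^Tb\approx b^TT_k\hat V_kT_k^Tb\approx b^TT_kV_kT_k^Tb.$$
The first relation applies (A.3) twice, each time conditioning on everything except one group. The second uses $Q[|(\bar T-T_k)^Tb|^2]\le C\|\bar T-T_k\|_F^2/m$ and Step 2. The third is (ii) with $BT_k$ in place of $B$. Applying (A.3) to the fourth group completes the induction.

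*Step 4: the distribution.* By (A.2) with $k=K$, the statistic $Q_{K,1}[\chi_{L'}\hat e_{K\omega}]$ estimates the characteristic function of $w_K^Tx$ at $\omega$ within $j^2/L'+o_P(1)$. The possible laws of $w_K^Tx$ have bounded moments of order $2+1/j$, so they lie in a fixed $W_2$-compact set. By compactness, sufficiently close agreement of characteristic functions at finitely many suitable frequencies forces a distance below $\delta$ on this set. Take $L'$ large, and let $\hat\nu$ be the best fit at these frequencies in a sufficiently fine finite net. □

*Proof of Theorem 3.1.* For nonrandom portfolios of bounded variance, (A) bounds $E|c^Tr|^{2+\epsilon}$. Hence $|S^{1/2}c|^2=c^TSc\le C$ with probability tending to one. This follows from Proposition 2.1(a) under (B), and is immediate under (B′).

Apply this to $c^0$, and use $S\succeq\kappa\Sigma$. We find $j_0$ such that $(Q,a,J')\in\mathcal Q_{j_0}$ with probability tending to one. Since the classes increase, all listed laws are within $o_P(1)$ of the laws of the corresponding outputs. Each output $w$ gives a portfolio $S^{-1/2}w\in\mathcal C$. This proves (a).

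The laws $\nu_c$ in (b) lie in a fixed $W_2$-compact set. For each $n$, choose nonrandom portfolios $c_1,\dots,c_D$ among them whose laws form a $\delta$-net, with $D$ bounded in $n$. After enlarging $j_0$, all $|S^{1/2}c_i|\le j_0$ with probability tending to one. Lemma 3.1 supplies a fixed finite set of schemes whose outputs dominate these portfolios up to $\delta$. For large $n$ all these schemes are on the list. Finally, $\sup_{u\in\mathcal U}|\nu(u)-\nu'(u)|\le CW_2(\nu,\nu')$ for laws with bounded second moments. The quantity in (b) is therefore at most $C\delta+o_P(1)$. □

*Proof of Theorem 3.2.* By passing to subsequences, we may treat the limits in Theorem 3.1 as deterministic. The variance is itself a risk measure, so we handle both bounds together.

Let $\nu$ be feasible in (3.3). By Theorem 3.1(a), it is within $o(1)$ of some $\nu_c$ with $c\in\mathcal C$. Compactness and continuity show that $c$ violates the bounds by $o(1)$. Mixing $c$ with a vanishing proportion of $c^0$ gives a feasible $\tilde c$ with $W_2(\nu,\nu_{\tilde c})\to0$. Thus $\nu(u)\le R(u)+o(1)$, uniformly in $u$.

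Conversely, take any sequence $u\in\mathcal U$. Mix an optimizer with a fixed proportion $\delta$ of $c^0$. The resulting portfolio $c$ has slack bounded away from zero, and $\nu_c(u)\ge R(u)-C\delta$. Let $\nu$ be the listed law supplied by Theorem 3.1(b). The test functions $-\frac12\max(|t|-A,0)^2$ show that $t^2$ is uniformly integrable under these laws. Along subsequences, $\nu$ and $\nu_c$ therefore converge in $W_2$, and the second limit is a mean-preserving spread of the first. Hence $\nu$ is eventually feasible, and $\hat R(u)\ge R(u)-C\delta-o(1)$.

Now let $u$ be strictly concave, and construct $\tilde c$ from $\hat\nu$ as above. It is optimal up to $o(1)$, and $(\tilde c+c^*)/2$ is feasible. With $X=\tilde c^Tr$ and $X^*=c^{*T}r$, it follows that
$$E\big[u(\tfrac12X+\tfrac12X^*)-\tfrac12u(X)-\tfrac12u(X^*)\big]\to0.$$
Strict concavity and tightness give $X-X^*\to0$ in probability. By (A) the convergence holds in $L^2$. □

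For the lower bounds we use Le Cam's argument. Suppose that two priors on markets have constant optima $R_0$ and $R_1$, and give sample distributions at total variation distance $o(1)$. Then every estimator errs by at least $|R_1-R_0|/2$ with probability at least $1/2-o(1)$ in one of these markets.

*Proof of Theorem 3.3.* Let $d=p-1$, and let the columns of $O$ be an orthonormal basis of $\mathbf 1^\perp$. Consider $r=b\mathbf 1+O\xi$, where $b\sim N(t_0,\tau^2)$ is independent of $\xi\in\mathbb R^d$ and $0<\tau<\sigma_0$. The fully invested returns are $b+\beta^T\xi$ with $\beta\in\mathbb R^d$, and (C) holds with $\beta=0$. Put $U(t,s^2)=Eu(t+sZ)$.

(a) Sufficiency follows from Theorem 3.2 after rescaling $u$. Suppose that $u$ is not concave. For small $\tau$, neither is $U(\cdot,\tau^2)$. Choose $t_0$ with $\partial_t^2U(t_0,\tau^2)>0$.

In the first market $\xi\sim N(0,I)$. Its optimum is $R_0=\max U(t_0,\tau^2+s^2)$ over $\tau^2+s^2\le\sigma_0^2$. By the heat equation the maximum is attained at some $s>0$. The function $g(t)=U(t_0+st,\tau^2)$ is Lipschitz and not affine, so it is not a polynomial. By the Hahn–Banach theorem there is $h$ with
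$$|h|\le1,\qquad E[h(Z)Z^l]=0\ \ (l=0,1,2),\qquad E[h(Z)g(Z)]>0.$$

In the second family, $\xi$ has density $1+\varepsilon h(v^T\xi)$ relative to $N(0,I)$, where $v$ is a uniform unit vector and $0<\varepsilon<1$. The mean and covariance are unchanged. The density is at most two, so (A) and (B) hold. The choice $\beta=sv$ gives $R_1\ge R_0+\varepsilon E[h(Z)g(Z)]$.

For standard normals with correlation $t$, the Hermite expansion gives $|Eh(Z)h(Z')|\le|t|^3$. The second moment of the mixture likelihood ratio is thus at most $E\exp(n\varepsilon^2|t|^3)$, where $t=v^Tv'$ for an independent copy $v'$. Fix $\varepsilon$ with $n\varepsilon^2\le d/8$ for large $n$. The integrand tends to one in probability, and is bounded in $L^2$ by Proposition 2.1(c). The total variation distance therefore tends to zero.

(b) Choose $t_0$ with $\partial_tU(t_0,\tau^2)\ne0$. Let
$$\xi=(\xi',\ \lambda g^T\xi'+\theta+Z),\qquad\xi'\sim N(0,I_{p-2}),\quad\theta\in\{0,1\},$$
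where $Z$ is independent of $\xi'$ and the parameter $g$ has prior $N(0,I_{p-2})$. The attainable returns are $b+\beta'^T\xi'+s(\theta+Z)$, whatever $g$ and $\lambda$ are. The squared maximal Sharpe ratio is $t_0^2/\tau^2+\theta^2$, so (A) holds.

For $\theta=0$, Jensen's inequality gives $R=U(t_0,\tau^2)$. For $\theta=1$, a small $s$ of the appropriate sign raises this by a positive constant.

Let $\Xi$ be the $n\times(p-2)$ matrix of observations of $\xi'$. Given $\Xi$, the last coordinates have law $N(\theta\mathbf 1,I+\lambda^2\Xi\Xi^T)$. The matrix $\Xi\Xi^T$ is almost surely invertible. For each $n$, the distance between the two mixtures thus tends to zero as $\lambda\to\infty$. Choose $\lambda=\lambda_n$ large.

(c) Keep this $t_0$, and let $\xi\sim N(\theta v,I)$ with $v$ a uniform unit vector. Given $v$, the log likelihood ratio against $\theta=0$ has law $N(n\theta^2/2,n\theta^2)$. For any rule $\hat\beta$, a change of measure and Proposition 2.1(c) give
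$$P(|\hat\beta^Tv|>|\hat\beta|/2)\le o(1)+\sqrt2\,e^{n\theta^2-d/16}.$$
This tends to zero for a small fixed $\theta>0$.

The expected utility of $\beta$ is $U(t_0+\theta s,\tau^2+\ell^2)$, where $s=\beta^Tv$ and $\ell=|\beta|$. We claim that it is strictly below $R(u)$ on the compact set $2|s|\le\ell$, $\tau^2+\ell^2\le\sigma_0^2$. At $\ell=0$ this follows from $\partial_tU\ne0$. For $\ell>0$ and nonaffine $u$, it follows because $U$ is strictly decreasing in the variance. For affine $u$, the portfolio earns at most half of the available gain. Continuity now gives the required $\delta$. □

*Proof of Theorem 3.4.* Put $K=k+1$ and $d=\lfloor(p-1)/K\rfloor$. Let $\delta_l=(\log_{K-l}n)^{-40}$ for $0\le l\le K$, with $\log_0n=n$.

*Step 1: the markets.* We use the classical Stieltjes-type function $f(t)=e^{-\sqrt{|t|}}\cos\sqrt{|t|}$. It is even, and
$$\int|t|^jf=4(2j+1)!\operatorname{Re}(1+i)^{-2j-2}.$$
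Hence all moments of $f$ vanish, while $\int|t|f=-6$ and $\int|f|\le4$. Also
$$\int_0^{x^2}f=e^{-x}\{x(\sin x-\cos x)+\sin x\},$$
which alternates in sign at multiples of $\pi$. Choose $A_n\in[(\log n)^6,2(\log n)^6]$ with $\int_{-A_n}^{A_n}f=0$.

Let $\tau$ have density $\varepsilon e^{-\sqrt{|t|}}$ on $[-A_n,A_n]$, with its remaining mass at zero. Let $s=\pm1$ satisfy
$$E[s\mid\tau]=\tfrac12\cos\sqrt{|\tau|}\;1\{\tau\ne0\}.$$
Then $s$ is a fair sign, and $(\tau,s)$ has the same law as $(-\tau,s)$. Fix $\varepsilon,\theta\in(0,1/4)$ so that $n(\theta^4+E\tau^4)\le d/8$ for large $n$.

Form $K$ blocks of $d$ assets, with independent uniform unit vectors $v_1,\dots,v_K$ as parameters. Block $K+1$ is one asset, with $v_{K+1}=1$. In each period draw a state uniformly from $\{0,\dots,K\}$, together with fresh copies of $(\tau,s)$ and of standard normal vectors $g,g'$.

- In state $0$, block $1$ returns $\sqrt{\delta_0}\,v_1+g$.
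- In state $l\ge1$, block $l$ returns $\tau v_l+g$, and block $l+1$ returns $\theta sv_{l+1}+g'$.

All other returns are zero. Finally, add independent $N(0,\varsigma^2I_p)$ noise, with $\varsigma>0$ small and fixed. This defines the first family. The second family is the same, except that in state $K$ the sign $s$ is replaced by an independent fair sign.

In both families, projections on unit vectors have bounded fourth moments, and $\Sigma\succeq\varsigma^2I$. Thus (A) and (B′) hold. Anderson's inequality for the added noise gives (B), and $c^0=0$ gives (C).

*Step 2: the optima differ.* Ignore the variance bound at first. By Jensen's inequality it suffices to hold $\beta_lv_l$ in block $l$ and nothing else. The expected utility is
$$\frac{\sqrt{\delta_0}\,\beta_1-\mathcal S(\beta)}{K+1},$$
where $\mathcal S(\beta)$ is the sum over states of the expected squared negative part of the return. The function $\mathcal S$ is positively homogeneous of degree two. Hence
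$$R(u)=\frac{\delta_0}{4(K+1)\min_{\beta_1=1}\mathcal S(\beta)}.\tag{A.4}$$

Let $X=\tau+Z$ and $Y=\theta s+Z'$, with $A_n=\infty$ and independent standard normals $Z,Z'$. As $n\to\infty$ and $\varsigma\to0$, in the first family $\mathcal S$ converges uniformly on the unit sphere to
$$\tfrac12\beta_1^2+\sum_{l=1}^KE(\beta_lX+\beta_{l+1}Y)_-^2\ \ge\ \tfrac12|\beta|^2.$$
In the second family the same holds with $X$ and $Y$ independent in the last term. The minima in (A.4) therefore converge. The optimal $\beta$ is $O(\sqrt{\delta_0})$, so the variance bound is indeed slack.

Put $G(\gamma)=E(X+\gamma Y)_-^2$ and
$$\Psi(\lambda)=\min_\gamma\{G(\gamma)+\lambda\gamma^2\},\qquad\Psi(\infty)=G(0).$$
We have
$$G'(0)=-\theta E[s|X|]=-\frac{\theta\varepsilon}2\int f(t)E|t+Z|\,dt\ne0,$$
because the last integral is within $4$ of $-6$. Thus the minimizing $\gamma$ is nonzero, and $\Psi$ is strictly increasing on $[0,\infty]$.

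Minimize over $\beta_{K+1},\dots,\beta_2$ in turn, using that $(X,Y)$ and $(-X,Y)$ have the same law. The two limiting minima are $\frac12+\Psi^{\circ K}(0)$ and $\frac12+\Psi^{\circ K}(\infty)$, which differ. For small fixed $\varsigma$, the two optima therefore differ by at least a constant times $\delta_0$. This eventually exceeds $2/\log_kn$.

*Step 3: reduction to mutual information.* Give the statistician $n$ draws from each state, without the added noise. The original sample can be simulated from these. Work in the first family. Let $\mathcal D_l$ contain all observations of blocks $1,\dots,l$, and let $s^l$ be the $n$ signs drawn in state $l$.

For $l\ge1$, let $\iota_l$ be the log density of the joint law of $(\mathcal D_l,s^l)$ relative to the product of its marginals. Thus $E\iota_l$ is their mutual information. Let $\iota_0$ be the log likelihood ratio, given $v_1$, of the state-0 draws against pure noise. Its law is $N(n\delta_0/2,n\delta_0)$. We shall prove
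$$E\iota_l\le n\delta_l,\qquad0\le l\le K.\tag{A.5}$$
The second family corresponds to the product law of $\mathcal D_K$ and $s^K$. Since $n\delta_K=n^{-39}$, Pinsker's inequality will then finish the proof.

We first show that
$$P(\iota_l>E\iota_l+n^{3/4})\le e^{-n^{1/3}}.\tag{A.6}$$
This is clear for $l=0$. For $l\ge1$, rotational invariance lets us fix $v_1,\dots,v_l$ without changing the law of $\iota_l$. Up to a constant, $\iota_l$ is the difference of two log densities relative to standard Gaussian measure. The gradient of either with respect to one observed vector is a posterior mean of its signal, so it has length at most $A_n$. Flipping one entry of $s^l$ changes $\iota_l$ by at most $\log3$.

Thus $\iota_l$ is $CA_n\sqrt n$-Lipschitz in the Gaussian variables. It also has bounded differences $CA_n^2$ in the independent pairs $(\tau,s)$. The two concentration inequalities give (A.6).

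Claim (A.5) holds for $l=0$. Assume it for $l-1$, and put $\delta=\delta_{l-1}$ and $\rho=(48\delta n/d)^{1/4}$.

*Step 4: $v_l$ is hard to find.* We show that every unit vector $\hat v$ computed from $(\mathcal D_l,s^l)$, possibly with randomization, satisfies
$$P(|\hat v^Tv_l|>\rho)\le e^{-n^{1/4}}.\tag{A.7}$$
Let $P'$ be the law under which $\mathcal D_{l-1}$ is made independent of $s^{l-1}$ and of all variables of block $l$. For $l=1$, let it instead replace the state-0 draws by pure noise. On these variables, $dP/dP'=e^{\iota_{l-1}}$.

Under $P'$, condition on $s^l$ and on the magnitudes $|\tau|$ in state $l$. The informative observations then have the form $\pm a_iv_l+g_i$, with known $a_i$ and independent fair signs. The event $\sum a_i^4\le d/4$ fails with $P$-probability at most $e^{-\sqrt n}$, by Hoeffding's inequality.

On this event, let $L_v$ be the likelihood ratio against pure noise, and let $E_0$ denote expectation under pure noise. For $t=v^Tv'$,
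$$E_0L_vL_{v'}=\prod_i\cosh(a_i^2t)\le e^{dt^2/8}.$$
For even $q$, the Cauchy–Schwarz inequality gives
$$E'(\hat v^Tv_l)^q=E_0\big\langle\hat v^{\otimes q},E_v[L_vv^{\otimes q}]\big\rangle\le\big(E\,t^qe^{dt^2/8}\big)^{1/2}\le2\Big(\frac{4q}{ed}\Big)^{q/4}.$$
Here we used $t^q\le(4q/(ed))^{q/2}e^{dt^2/8}$ and Proposition 2.1(c). Take the largest even $q\le d\rho^4/4$. Markov's inequality bounds the conditional $P'$-probability in (A.7) by $4e^{-d\rho^4/16}=4e^{-3\delta n}$.

By (A.6) and the induction hypothesis, $\iota_{l-1}\le2\delta n$ except with probability $e^{-n^{1/3}}$. The probability in (A.7) is therefore at most $e^{-n^{1/3}}+e^{-\sqrt n}+4e^{-\delta n}$, as required.

*Step 5: $s^l$ is much harder to predict.* Single out one draw $(\xi,s)$ of state $l$, where $\xi=\tau v_l+g$. Let $\mathcal R$ be the rest of $(\mathcal D_l,s^l)$. The signs are iid and fair, and a sign with mean $b$ has relative entropy at most $|b|$ from a fair sign. The chain rule for mutual information therefore gives
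$$E\iota_l\le n\,E\big|E[s\mid\xi,\mathcal R]\big|=n\,E\|\Lambda\|_1,\qquad\Lambda(x)=E\big[s\,e^{\tau v_l^Tx-\tau^2/2}\,\big|\,\mathcal R\big],$$
with norms taken under $N(0,I_d)$.

Put $A=\rho^{-1/2}\le(\log n)^5$. The event $|\tau|>A$ contributes at most $Ce^{-\sqrt A/2}$ to $\|\Lambda\|_1$. Let $\Lambda_A$ be the remaining part, and let $m_j=E[s\tau^j;|\tau|\le A]$. The pair $(\tau,s)$ is independent of $(v_l,\mathcal R)$. If $v'$ is an independent draw from the posterior of $v_l$ given $\mathcal R$, then (A.7) yields
$$E\|\Lambda_A\|_2^2=E\sum_{j\ge0}\frac{m_j^2(v_l^Tv')^j}{j!}\le\sum_{j\ge0}\frac{(m_j/A^j)^2}{j!}+e^{A^2-n^{1/4}}.$$

Always $|m_j|\le A^j$. Since the moments of $f$ vanish, also $m_j=-\frac\varepsilon2\int_{|t|>A}t^jf$. For $j\le\sqrt A/4$ we have $(|t|/A)^j\le e^{\sqrt{|t|}/2}$, and hence $|m_j|/A^j\le Ce^{-\sqrt A/4}$. The last series is therefore at most $Ce^{-\sqrt A/4}$, and
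$$E\iota_l\le Cne^{-\sqrt A/8}.$$
Finally, $\sqrt A$ is of order $(\log_{K-l+1}n)^{5/2}$, whereas $\delta_l=\exp(-40\log_{K-l+1}n)$. This proves (A.5) for $l$, and with it the theorem. □
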